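# How Hard Is It to Find Who Should Be Treated? Sharp Branch-and-Bound Rates for Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Welfare Maximization (EWM) over linear eligibility scores is computed by branch and bound on a mixed integer program. Kitagawa and Tetenov (2018) add $n$ inequalities to the program of Florios and Skouras (2008). These leave the optimum unchanged, yet they report a large gain in speed. We ask how large the search tree must be on a random sample, with and without these inequalities. For continuously distributed covariates, the answer depends on the two parameters that govern the welfare regret: the VC-dimension $v$ and the margin coefficient $\alpha$. With the inequalities, the smallest tree has exact order $n^{v/(2+\alpha)}$ when $v>2+\alpha$, $n\log n$ when $v=2+\alpha$, and $n$ otherwise. A random branching rule attains these orders without knowing $\alpha$. It computes the exact EWM rule, or the maximum score estimator, polynomially faster than enumeration. Without the inequalities, the smallest tree has $n^{\Theta(\log\log n)}$ nodes as soon as there are two covariates, so no branching rule runs in polynomial time.

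## 1 Introduction

The welfare guarantees of EWM are stated for an exact maximizer of a discontinuous criterion, which is usually found by integer programming. Much is known about how the distribution of treatment effects determines the statistical error of this maximizer. This paper asks how that distribution determines the work needed to find it.

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be a random sample of outcomes, binary treatments and covariates $X_i\in\mathbb R^d$, with known propensity score $e(x)$. Put
$$g_i=\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)}.$$
Under unconfoundedness, $E[g_i|X_i=x]$ is the conditional average treatment effect $\tau(x)$. A linear eligibility rule treats the set $G_b=\{x:s(x,b)\ge0\}$, where
$$s(x,b)=\tilde x'b+x_d,\qquad \tilde x=(1,x_1,\dots,x_{d-1}).$$
The last coefficient is normalized to one, and $b$ ranges over a compact convex polytope $B\subset\mathbb R^d$ with nonempty interior. We write $v=d+1$ for the VC-dimension of the half-spaces in $\mathbb R^d$, and $s_i(b)=s(X_i,b)$.

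Kitagawa and Tetenov (2018, Supplement, Section C), henceforth KT, compute the EWM rule from the *two-sided program*
$$\max_{b\in B,\ z\in\{0,1\}^n}\ \sum_{i=1}^n g_iz_i\quad\text{subject to}\quad \frac{s_i(b)}{M_i}<z_i\le1+\frac{s_i(b)}{M_i},\tag{1.1}$$
where $M_i>\sup_{b\in B}|s_i(b)|$. The *one-sided program* of Florios and Skouras (2008) keeps only the right inequality when $g_i>0$, and only the left one otherwise. The two programs have the same value. KT report that theirs is solved 10 to 40 times faster.

We find the size of the smallest branch-and-bound tree for each program. For a margin coefficient $\alpha\ge0$, define
$$N_n=\begin{cases}n^{v/(2+\alpha)}&\text{if }v>2+\alpha,\\ n\log n&\text{if }v=2+\alpha,\\ n&\text{if }v<2+\alpha.\end{cases}\tag{1.2}$$
Under regularity conditions on the covariates and the noise, a simple branching rule solves (1.1) with $O_P(N_n)$ nodes. The case $\alpha=0$ needs neither a margin assumption nor correct specification. When the margin coefficient is exact, every tree needs order $N_n$ nodes, even one designed with knowledge of the solution.

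The one-sided program behaves differently. For $d\ge2$ its smallest tree has $n^{\Theta(\log\log n)}$ nodes, whatever the value of $\alpha$. The added inequalities therefore separate polynomial from superpolynomial search on typical samples.

### 1.1 Related Literature

Maximizing a weighted count over half-spaces is also the computational problem in maximum score estimation (Manski (1975)) and in linear classification with zero-one loss. Enumeration solves it in $O(n^d)$ time for $d\ge2$ (Dobkin et al. (1996)). He and Little (2026) give a practical $O(n^{d+1})$ method, and Munteanu et al. (2026) study worst-case hardness. Matheny and Phillips (2021) attain additive error $\varepsilon n$ in time $O(n+\varepsilon^{-d}\log^4(1/\varepsilon))$, which does not improve on enumeration for an exact solution. Under our sampling assumptions, the exponent for an exact solution falls from $d$ to $(d+1)/2$. In the usual cube-root setting it falls to $(d+1)/3$.

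The closest result on tree size that we know is due to Meng et al. (2026, Proposition 5). For least trimmed squares with $p$ regressors, they show that a formulation whose nodes respect a hyperplane arrangement needs $O(n^{p+1})$ nodes. The same count of cells gives $O(n^v)$ nodes for (1.1). We obtain the exact order on random samples, and we prove that the one-sided formulation has no polynomial tree. Dey et al. (2023a, b) give lower bounds for other integer programs and polynomial upper bounds for random packing problems.

Our proofs borrow several ideas. Sets of near-optimal points govern the cost of Lipschitz optimization in Munos (2011) and Bachoc et al. (2021). Caponnetto and Rakhlin (2006) show that the near-minimizers of an empirical risk have a small diameter. Processing hyperplanes in random order follows Clarkson and Shor (1989).

For the one-sided program, the lower bound is an adversary argument of the kind used by Pudlák and Impagliazzo (2000) and Beyersdorff et al. (2010). The upper bound adapts the largest-margin-first ordering with which Diakonikolas et al. (2023) learn a half-space from noiseless labels with $O(d\log\log n)$ mistakes.

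## 2 Computational Properties of EWM

### 2.1 Setup and Assumptions

Throughout, $d$, $B$ and the distribution of the iid pairs $(g_i,X_i)$ are fixed as $n\to\infty$. The results hold for every valid choice of the constants $M_i$.

**Assumption 2.1.** For some open ball $O\subset\mathbb R^{d-1}$, let
$$\mathcal X_0=\{x:(x_1,\dots,x_{d-1})\in O,\ s(x,b)=0\text{ for some }b\in B\},$$
where the first restriction is absent if $d=1$.

*(BW) Bounded Weights:* $|g_i|\le1$.

*(PX) Continuous Covariates:* $X$ has a density $p$ with $p(x)\le\bar p(1+|x|)^{-v}$ everywhere and $p(x)\ge\underline p>0$ on $\mathcal X_0$.

*(NO) Noise:* For some $\sigma>0$, both $P(g_i\ge\sigma|X_i=x)$ and $P(g_i\le-\sigma|X_i=x)$ are at least $\sigma$ on $\mathcal X_0$.

Condition (BW) is a choice of units when outcomes are bounded and overlap is strict. Condition (PX) holds for every nondegenerate normal distribution and also permits bounded supports. For nonnegative outcomes such as earnings, the sign of $g_i$ is set by the randomized treatment. Condition (NO) then only requires that outcomes in each arm not concentrate at zero.

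Let $b^*$ maximize the welfare gain $E[g_i1\{X_i\in G_b\}]$ over $B$, and let $R(b)\ge0$ be the welfare loss of $b$ relative to $b^*$.

**Assumption 2.2.** Let $\alpha\in[0,\infty)$.

*(GR) Growth:* $R(b)\ge c|b-b^*|^{1+1/\alpha}$ on $B$ for some $c>0$. For $\alpha=0$ nothing is assumed.

*(FL) Flatness:* $b^*$ is interior to $B$, and $R(b)\le C|b-b^*|^{1+1/\alpha}$ on $B$ for some $C<\infty$. For $\alpha=0$ the inequality is replaced by $R=0$ near $b^*$.

If $G_{b^*}$ is the first-best rule and KT's margin assumption holds with coefficient $\alpha$, then (GR) follows from their Lemma A.7 and from (A.2) below. Condition (FL) says that this rate of growth is exact. It is used only for lower bounds.

**Example 2.1.** Let $X$ be standard normal, let $b^*$ be interior, and let $\tau(x)$ be a positive multiple of $\operatorname{sign}(s)\min\{|s|,1\}^{1/\alpha}$, where $s=s(x,b^*)$. Both conditions hold with coefficient $\alpha$. If the treatment has no effect, both hold with $\alpha=0$.

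**Example 2.2.** If welfare is twice continuously differentiable and has a unique interior maximum with a nonsingular Hessian, both conditions hold with $\alpha=1$. The first-best rule need not be linear. Taking $g_i=2Y_i-1$ for a binary response covers maximum score estimation in the cube-root setting of Kim and Pollard (1990).

We next describe the search tree. Let $A_i=\{b\in\mathbb R^d:s_i(b)\ge0\}$ if $g_i>0$, and let $A_i$ be the complementary half-space otherwise. EWM minimizes
$$L(b)=\sum_i|g_i|1\{b\notin A_i\}.$$
Write $L^*=\min_BL$ and $\Delta(b)=L(b)-L^*$.

Branching on $z_i$ creates two children. One *enforces* $i$ by fixing $z_i=1\{g_i>0\}$. The other *concedes* $i$ by fixing the opposite value. A node $\nu$ thus divides the sample into enforced, conceded and free observations, denoted $\mathcal E$, $\mathcal Q$ and $\mathcal F$. Its feasible coefficients are
$$K(\nu)=\begin{cases}B\cap\bigcap_{i\in\mathcal E}A_i\cap\bigcap_{i\in\mathcal Q}A_i^c&\text{in the two-sided program,}\\ B\cap\bigcap_{i\in\mathcal E}A_i&\text{in the one-sided program.}\end{cases}$$
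Relax the free $z_i$ to $[0,1]$ and optimize over them. In either program, the resulting linear programming bound on the loss is
$$\ell(\nu)=\sum_{i\in\mathcal Q}|g_i|+\inf_{b\in K(\nu)}\sum_{i\in\mathcal F:\,b\notin A_i}|g_i|\frac{|s_i(b)|}{M_i},\tag{2.1}$$
with $\inf\emptyset=\infty$.

A node is *closed* if $\ell(\nu)\ge L^*$. Every node discarded by infeasibility, by integrality, or by comparison with an incumbent is closed. Let $T_n^{two}$ and $T_n^{one}$ be the smallest numbers of nodes in a tree whose leaves are all closed. Any free variable may be chosen at any node, so lower bounds on these quantities apply to all rules for selecting variables and nodes.

### 2.2 Rate Optimality of Random Branching

Say that $i$ *cuts* $K$ if both $K\cap A_i$ and $K\setminus A_i$ are nonempty. We apply the following rule to the two-sided program.

**Algorithm 2.1.**

1. Draw independent uniform priorities $\pi_1,\dots,\pi_n$ on $[0,1]$.
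2. Select a leaf with the smallest bound $\ell$. If it has no free variable, return a point of its set $K$ and stop.
3. If some free $i$ does not cut $K$, branch on it. Otherwise branch on the free $i$ with the smallest $\pi_i$. Return to step 2.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2 (GR), Algorithm 2.1 returns an exact EWM rule and creates $O_P(N_n)$ nodes. In particular, for $d\ge2$ it creates $O_P(n^{v/2})$ nodes under Assumption 2.1 alone.*

The next theorem shows that no other rule improves this order.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, for every $\delta>0$ there is $c_\delta>0$ such that*
$$\liminf_{n\to\infty}P\left(T_n^{two}\ge c_\delta N_n\right)\ge1-\delta.$$

A heuristic count explains the exponent. Put $k_n=n^{1/(2+\alpha)}$. The coefficients with $\Delta(b)\lesssim k_n$ fill a ball of radius $k_n^2/n$. A node in this ball cannot be closed until only about $k_n$ observations cut it, which requires diameter $k_n/n$. The ball therefore splits into $k_n^d$ pieces, and each uses about $k_n$ branchings of its own. The proofs, in Section A.2, must also show that finer scales cost no more, although the population welfare gives no control of $\Delta$ there.

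**Corollary 2.1.** *Under the conditions of Theorem 2.1, an exact EWM rule can be computed with $O_P(N_n\log^2n)$ arithmetic operations.*

**Remark 2.1.** With four covariates, enumeration costs $n^4$. Up to logarithms, Corollary 2.1 gives $n^{5/2}$ in general and $n^{5/3}$ in Example 2.2. With two covariates, the smallest tree in Example 2.2 has order $n\log n$.

**Remark 2.2.** KT's welfare regret rate is $\varepsilon_n=n^{-(1+\alpha)/(2+\alpha)}$, and the first case of (1.2) equals $(n\varepsilon_n)^v$. The margin assumption thus reduces the statistical error and the computation together.

**Remark 2.3.** Inference can cost more than estimation. KT's confidence intervals maximize a centered bootstrap process. In its multiplier version the weights are $\xi_ig_i$, with independent random signs $\xi_i$. These weights satisfy Assumption 2.1 and have $R\equiv0$. For $d\ge2$, each draw therefore needs order $n^{v/2}$ nodes, even when the estimate needs only order $n$.

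### 2.3 The One-Sided Program

In the one-sided program, conceding an observation places no restriction on $b$. The same coefficients can then be examined in many branches. The next two theorems measure this repetition.

**Theorem 2.3.** *Under Assumption 2.1, there is $C<\infty$ such that $T_n^{one}\le n^{C\log\log n}$ with probability approaching one.*

**Theorem 2.4.** *Suppose $d\ge2$, Assumption 2.1 holds, and Assumption 2.2 (FL) holds for some $\alpha\ge0$. For every $c<1/\log\frac{v}{v-2}$, with probability approaching one,*
$$T_n^{one}\ge n^{c\log\log n}.$$

**Remark 2.4.** The restriction $d\ge2$ is necessary. For $d=1$, branch on the observations with $g_i>0$ in decreasing order of $-X_i$ until one is enforced or none remains. If $K\ne\emptyset$, let $b=\min K$. Each remaining observation with $b\notin A_i$ has $A_i\cap K=\emptyset$, so branching on it leaves one feasible child. Conceding all of them closes the node, and the tree has $O(n^2)$ nodes.

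## 3 Conclusion

On random samples, the smallest search tree for KT's program has an exact order determined by the VC-dimension and the margin coefficient. Random branching attains it. Removing the added inequalities makes every tree superpolynomial when there are at least two covariates.

These results concern branching on single variables, in fixed dimension, with continuous covariates. Commercial solvers also use cutting planes and preprocessing, so the theorems identify a source of KT's reported speed-up without predicting its numerical size. Whether standard cuts can close the gap is open. So is the exact constant in the exponent of $T_n^{one}$.

# Supplement

## A Lemmas and Proofs

### A.1 Notations and Basic Lemmas

Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We take $n$ large. The closed Euclidean ball is $\mathbb B(a,r)$, the boundary of $A_i$ is $H_i$, and
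$$S(k)=\{b\in B:\Delta(b)\le k\}.$$
Observation $i$ is *heavy* if $|g_i|\ge\sigma$.

We have $H_i=\{b:U_i'b=\omega_i\}$, where $U_i=\tilde X_i/|\tilde X_i|$ and $\omega_i=-X_{i,d}/|\tilde X_i|$. By a change of variables, $(U_i,\omega_i)$ has density $p(x)|\tilde x|^{v}$ with respect to surface measure times Lebesgue measure. By (PX), this density is bounded above. It is bounded below on the hyperplanes that meet $B$ and have their normal in a certain open set $\mathcal U$.

Choose a unit vector $u_0$ and $\delta_0\in(0,1/4)$ such that every vector in $\mathbb B(u_0,2\delta_0)$ has its direction in $\mathcal U$. Define the norm
$$\|x\|=|u_0'x|+\delta_0|x|=\max_{y\in\mathbb B(u_0,\delta_0)}|y'x|,$$
which satisfies $\delta_0|x|\le\|x\|\le2|x|$. Let $\Lambda(a,r)$ denote its closed balls. Put $\Psi(t,r)=(t-r)^d/t^{d-1}$ for $t>r$, and $\Psi(t,r)=0$ otherwise. This function is nondecreasing in $t$.

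**Lemma A.1.** *Under Assumption 2.1, the following hold simultaneously on an event $\Omega_n$ with $P(\Omega_n)\to1$.*

*(i) At most $C(nr+\log n)$ of the $H_i$ meet any given ball of radius $r$. At most $C(nr\vartheta^{d-1}+\log n)$ of these have a unit normal within distance $\vartheta$ of any given unit vector.*

*(ii) If $\Lambda(a,r)$ meets $B$ and $b\in B$, then at least $cn\Psi(\|b-a\|,r)-C\log n$ heavy observations satisfy $b\in A_i$ and $\bar A_i\cap\Lambda(a,r)=\emptyset$. In particular, for $a,b\in B$, at least $cn|b-a|-C\log n$ heavy observations satisfy $b\in A_i$ and $a\notin\bar A_i$.*

*Proof.* The events being counted form semialgebraic families of bounded complexity, hence VC-classes. The relative deviation inequalities for such classes (Boucheron et al. (2005, Theorem 5.1)) give, with probability approaching one and uniformly over events $\mathcal A$ in the class,
$$\tfrac12nP(\mathcal A)-C\log n\le\#\{i:(g_i,X_i)\in\mathcal A\}\le2nP(\mathcal A)+C\log n.\tag{A.1}$$
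Part (i) now follows from the upper bound on the density.

For (ii), let $t=\|b-a\|>r$ and $\eta=(t-r)/(4t)$. Pick $y\in\mathbb B(u_0,\delta_0)$ with $|y'(b-a)|=t$. If $|y_1-y|\le\delta_0\eta$, then
$$|y_1'(b-a)|\ge(1-\eta)t,\qquad |y_1'(x-a)|\le(1+\eta)r\quad\text{for all }x\in\Lambda(a,r).$$
These two bounds differ by at least $(t-r)/2$. Hence the hyperplanes with normal $y_1/|y_1|$ that strictly separate $b$ from $\Lambda(a,r)$ have offsets filling an interval of length at least $(t-r)/4$. They meet $B$ by convexity. Their normals lie in $\mathcal U$ and fill a set of measure at least $c\eta^{d-1}$. Therefore
$$P\big(X_i\in\mathcal X_0,\ H_i\text{ strictly separates }b\text{ from }\Lambda(a,r)\big)\ge c\Psi(t,r).\tag{A.2}$$
Given such an $X_i$, by (NO) the observation is heavy and has $b\in A_i$ with probability at least $\sigma$. Apply (A.1). The last claim is the case $r=0$. □

For a node $\nu$, let
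$$\psi(b,\nu)=\sum_{i\in\mathcal Q}|g_i|1\{b\in A_i\}.$$
This is the conceded weight that $b$ does not lose. It vanishes on $K(\nu)$ in the two-sided program.

Under (FL), fix $\rho\in(0,1)$ such that $\mathbb B(b^*,2\rho)\subset B$ and, if $\alpha=0$, such that $R=0$ on this ball. Let $m(b,\nu)$ count the free heavy observations with $b\notin A_i$ and $\operatorname{dist}(b,H_i)\le\rho$.

**Lemma A.2.** *Assume (FL). In either program, if $\nu$ is closed and $b\in K(\nu)$, then*
$$m(b,\nu)\le\frac2\sigma\big[\Delta(b)+\psi(b,\nu)\big].$$

*Proof.* Since $M_i\ge2\rho|\tilde X_i|$, each observation counted by $m$ has $|s_i(b)|/M_i\le1/2$. For all other observations this ratio is at most one. Evaluating (2.1) at $b$ gives
$$L^*\le\ell(\nu)\le L(b)+\psi(b,\nu)-\tfrac\sigma2m(b,\nu).\qquad\square$$

The next lemma describes the near-optimal sets. Recall $k_n=n^{1/(2+\alpha)}$, and define the continuous decreasing function
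$$\chi(k)=\begin{cases}k_n(k_n/k)^{1/(2d)}&\text{for }1\le k\le k_n,\\ (n/k)^{1/(1+\alpha)}&\text{for }k\ge k_n.\end{cases}$$

**Lemma A.3.** *Under Assumption 2.1 and (GR), there are random variables $\Theta_n\ge1$ with $\Theta_n=O_P(1)$ such that:*

*(i) $\operatorname{diam}S(k)\le\Theta_n\chi(k)k/n$ for all $k\ge1$.*

*(ii) If (FL) also holds, then for $\Theta_nk_n\le k\le n$,*
$$\operatorname{vol}\big(S(k)\cap\mathbb B(b^*,\rho)\big)\ge c\,\Theta_n^{-d}(k/n)^{d\alpha/(1+\alpha)}.$$

*Proof.* Let
$$Z_n(b)=L(b^*)-L(b)=\sum_{i\le n}g_i\big(1\{X_i\in G_b\}-1\{X_i\in G_{b^*}\}\big),$$
which has mean $-nR(b)$. Put $r_n=k_n^2/n$. Let $\Gamma_j$ be the supremum of $|Z_n+nR|$ over $B\cap\mathbb B(b^*,2^jr_n)$.

The summands form a VC-subgraph class whose envelope is the indicator that $H_i$ meets this ball. For such a class, the second moment of the supremum is at most $Cn$ times that of the envelope (van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)). Hence
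$$E\Gamma_j^2\le C2^jk_n^2.\tag{A.3}$$

Define $\Xi=\sup_B(Z_n+nR/2)\ge0$. For $\alpha=0$ we have $\Xi\le\Gamma_j$ for a fixed $j$. For $\alpha>0$, (GR) and the identity $nr_n^{1+1/\alpha}=k_n$ give
$$\Xi\le\Gamma_0+\sum_{j\ge1}\big(\Gamma_j-c2^{j(1+1/\alpha)}k_n\big)_+.$$
Since $(x-y)_+\le x^2/y$, the $j$th term has mean at most $C2^{-j/\alpha}k_n$. Also $Z_n\ge-k$ on $S(k)$. In both cases, therefore,
$$E\Xi\le Ck_n,\qquad nR(b)\le2(\Xi+k)\quad\text{for }b\in S(k).\tag{A.4}$$
Together with (GR), this proves (i) for $k\ge k_n$ when $\alpha>0$. When $\alpha=0$, that range needs only the boundedness of $B$.

For $1\le k\le k_n$, we examine the effect of adding $q$ observations. Let $\mu_n=E\max_BZ_n\le Ck_n$. The process $Z_{n+q}/(n+q)$ is the average of the corresponding processes for all subsamples of size $n$. Thus
$$\mu_{n+q}\le(1+q/n)\mu_n.\tag{A.5}$$
From the first $n$ observations, select measurably $b_1,b_2\in S(k)$ with $|b_1-b_2|\ge\frac12\operatorname{diam}S(k)$. Write $Z'=Z_{n+q}-Z_n$ and $\zeta=Z'(b_1)-Z'(b_2)$. Then
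$$\max Z_{n+q}\ge\max Z_n-k+\tfrac12\big[Z'(b_1)+Z'(b_2)\big]+\tfrac12|\zeta|.\tag{A.6}$$

Condition on the first $n$ observations. By (NO), $\operatorname{Var}(g_i|X_i)\ge\sigma^3$ on $\mathcal X_0$. By (A.2), the variance $V$ of $\zeta$ is then at least $cq|b_1-b_2|$. Its fourth central moment is at most $3V^2+4V$. For $V\ge1$, Hölder's inequality gives $2E|\zeta|\ge E|\zeta-E\zeta|\ge\sqrt{V/7}$. So $E|\zeta|\ge c\sqrt V-1$ in all cases.

Now take expectations in (A.6), and use (A.4) and (A.5):
$$\sqrt q\,E\sqrt{\operatorname{diam}S(k)}\le C(k+qk_n/n).$$
The choice $q=\lceil nk/k_n\rceil$ yields $E\sqrt{\operatorname{diam}S(k)}\le C\sqrt{kk_n/n}$. It follows that
$$\sum_{j\ge0:\ 2^j\le k_n}2^{-j/(4d)}\left(\frac{n\operatorname{diam}S(2^{-j}k_n)}{2^{-j}k_n^2}\right)^{1/2}$$
has bounded mean. Taking $\Theta_n$ to be at least twice its square, and using the monotonicity of $S(k)$, completes (i).

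For (ii), note that $\Delta(b)\le\Xi+nR(b)+|Z_n(b)+nR(b)|$. If $\alpha=0$, this is $O_P(k_n)$ uniformly on $\mathbb B(b^*,\rho)$, which proves the claim.

If $\alpha>0$, then $\sum_j2^{-j}\Gamma_j/k_n=O_P(1)$ by (A.3). Hence, after enlarging $\Theta_n$, we have for all $r\ge r_n$ and $|b-b^*|\le r$,
$$\Delta(b)\le O_P(1)\,k_nr/r_n+Cnr^{1+1/\alpha}\le\Theta_nnr^{1+1/\alpha}.$$
So $S(k)$ contains all points of $B$ within $(k/(\Theta_nn))^{\alpha/(1+\alpha)}$ of $b^*$. □

### A.2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Some leaf always contains a minimizer of $L$, so every selected node has $\ell\le L^*$. At a feasible node with no free variable, $\ell=L$ on $K$. The output is therefore optimal.

Call a branched node a *split* if all its free observations cut $K$. Every other branched node has just one feasible child. The number of branched nodes is thus at most
$$n+2\sum_{\text{splits }\nu}|\mathcal F(\nu)|.\tag{A.7}$$
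At a split, each $b\in K$ satisfies $L(b)\le\sum_{i\in\mathcal Q}|g_i|+|\mathcal F|\le L^*+|\mathcal F|$, so
$$K(\nu)\subset S(|\mathcal F(\nu)|).\tag{A.8}$$
A split uses the smallest priority among all observations that cut $K$, because fixed observations do not cut it. In particular, the priorities used at splits increase along each path.

Fix a sample in $\Omega_n$. Probabilities below refer to the priorities. If $N$ observations have priority at most $1/n$, they are used at no more than $2^N$ splits, and $E2^N\le e$. These splits contribute $O(n)$ to the mean of (A.7).

Every other split has priority in $(1/(2k),1/k]$ for some $k\in\{1,2,4,\dots\}$ with $k\le n$. We call $k$ its *level*. Fix $k$, a maximal $(k/n)$-separated subset of $B$, and a point $a$ of this net. Let $\lambda_0$ be a power of two equal to a sufficiently large multiple of $1+(\log n)/k$, up to rounding.

Let $\lambda_a$ be the smallest power of two $\lambda\ge\lambda_0$ with the following property: every $b\in B$ with $|b-a|=\lambda k/n$ is strictly separated from $\mathbb B(a,k/n)$ by some $H_i$ with $\pi_i\le1/(2k)$. We claim that
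$$P(\lambda_a>\lambda)\le Ce^{-c\lambda}\quad\text{for powers of two }\lambda\ge\lambda_0.\tag{A.9}$$
To see this, cover these points $b$ by a bounded number of balls centered among them, each of radius $\eta\lambda k/n$, where $\eta$ is a small constant. By both parts of Lemma A.1, each covering ball is strictly separated from $\mathbb B(a,k/n)$ by at least
$$c\lambda k-C(\eta\lambda k+k+\log n)\ge c\lambda k/2$$
hyperplanes. The probability that all of them have priority above $1/(2k)$ is at most $e^{-c\lambda/4}$. A union bound proves (A.9).

Assign each split of level $k$ to a net point $a$ such that $K$ meets $\mathbb B(a,k/n)$. The set $K$ is convex and is cut by no observation of priority at most $1/(2k)$. Hence $K\subset\mathbb B(a,\lambda_ak/n)$. On the event $\lambda_a=\lambda$, we have three bounds.

First, $|\mathcal F|\le C\lambda k$ by Lemma A.1 (i).

Second, by (A.8), $\mathbb B(a,k/n)$ must meet $S(C\lambda k)$. By Lemma A.3 (i), at most $C(\Theta_n\lambda\chi(k))^d$ net points have this property. Which points have it does not depend on the priorities.

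Third, let $N_{a,\lambda}$ count the hyperplanes of priority at most $1/k$ that meet $\mathbb B(a,\lambda k/n)$. They divide this ball into at most $C(1+N_{a,\lambda})^d$ cells. The sets $K$ of the assigned splits are distinct nonempty unions of such cells intersected with $B$, and any two are nested or disjoint. There are therefore at most $C(1+N_{a,\lambda})^d$ of them. The variable $N_{a,\lambda}$ is binomial with mean at most $C\lambda$, so $E(1+N_{a,\lambda})^{2d}\le C\lambda^{2d}$.

Multiply the three bounds, apply the Cauchy–Schwarz inequality and (A.9), and sum over $\lambda$. The expected contribution of level $k$ to (A.7) is at most
$$C\,\Theta_n^d\,k\chi(k)^d\left(1+\frac{\log n}{k}\right)^{2d+1}.\tag{A.10}$$
For $k\le k_n$ we have $k\chi(k)^d=k^{1/2}k_n^{d+1/2}$. These levels sum to $O(\Theta_n^dk_n^v)$, since the last factor in (A.10) matters only for $k\le\log n$.

For $k>k_n$ we have $k\chi(k)^d=k(n/k)^{d/(1+\alpha)}$. This geometric sequence runs from order $k_n^v$ to order $n$, and it is constant exactly when $v=2+\alpha$. Its sum is $O(N_n)$. The conditional mean of (A.7) is therefore at most $C\Theta_n^dN_n$, and Markov's inequality finishes the proof. □

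*Proof of Corollary 2.1.* Replace $\ell$ at feasible nodes by the conceded weight $\sum_{i\in\mathcal Q}|g_i|$, and keep the leaves in a heap. The preceding proof applies without change.

It suffices to test which free observations cut $K$ at the root and at the children of splits. So (A.7) also bounds the number of tests. A test consists of two linear programs in fixed dimension, with a slack variable for the strict inequalities. Their constraints come from $B$ and from the splits on the current path. Such programs take time linear in the number of constraints (Megiddo (1984)).

By (A.9), the Chernoff bound and a union bound, with probability approaching one we have $\lambda_a\le C\log n$ and $N_{a,\lambda_a}\le C\log n$ for all levels and net points. With probability approaching one, also, at most $\log n$ priorities are below $1/n$.

The splits of one level on one path have nested sets $K$. They therefore use distinct hyperplanes counted by a single $N_{a,\lambda_a}$. Each path has $O(\log^2n)$ splits, and each test costs $O(\log^2n)$. □

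*Proof of Theorem 2.2.* Work on $\Omega_n$, and take any tree whose leaves are closed. For $b\in\mathbb B(b^*,\rho)$, follow the path of nodes with $b\in K(\nu)$.

Apply Lemma A.1 (ii) to $b$ and a point at distance $\rho$ from it. This shows that $m(b,\nu)\ge c_0n$ at the root, for some $c_0>0$. The count falls by at most one per step. By Lemma A.2, it is at most $2\Delta(b)/\sigma$ at the leaf. So for every integer $k$ with
$$\max\{\log n,\,2\Delta(b)/\sigma\}\le k\le c_0n,$$
the path has a node with $m(b,\nu)=k$.

At this node, let $b'\in K(\nu)$ satisfy $|b'-b|\le\rho$. A heavy observation with $b'\in A_i$ and $b\notin A_i$ cuts $K(\nu)$. It is therefore free and counted by $m$. Lemma A.1 (ii) gives $|b'-b|\le Ck/n$. If $c_0$ is small, this radius is below $\rho$, and convexity gives $K(\nu)\subset\mathbb B(b,Ck/n)$.

Almost every $b$ visits only nodes whose sets $K$ have positive volume. Summing over those nodes, the size of the tree is at least
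$$\sum_\nu\int_{K(\nu)}\frac{db}{\operatorname{vol}K(\nu)}\ \ge\ c\sum_{\log n\le k\le c_0n}\left(\frac nk\right)^d\operatorname{vol}\big(S(\sigma k/2)\cap\mathbb B(b^*,\rho)\big).$$
By Lemma A.3 (ii), the right side is at least
$$c\,\Theta_n^{-d}\sum_{2\Theta_nk_n/\sigma\le k\le c_0n}(n/k)^{d/(1+\alpha)}.$$
On any event where $\Theta_n$ is bounded by a constant, this has order $N_n$. Since $\Theta_n=O_P(1)$, the theorem follows. □

### A.3 Proofs of Theorems 2.3 and 2.4

The upper bound uses the uniform convexity of $\|\cdot\|$.

**Lemma A.4.** *Let $x$ minimize $\|\cdot\|$ over a convex set containing $y$. If $\|x\|=1$ and $\|y-x\|\ge\eta$, where $0<\eta\le1$, then $\|y\|\ge1+c\eta^2$.*

*Proof.* The norm is nondecreasing on the segment from $x$ to $y$, so we may assume $\|y-x\|=\eta$. Write $\|y\|=1+h$ with $0\le h\le1$, and put $\vartheta=\big|x/|x|-y/|y|\big|$. Both $|x|$ and $|y|$ are bounded above and away from zero. Since $\|x+y\|\ge2$,
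$$h\ge\|x\|+\|y\|-\|x+y\|\ge\delta_0(|x|+|y|-|x+y|)\ge c\vartheta^2.$$
With $\mu=|y|/|x|$ we have $\|y-\mu x\|\le C\vartheta$, and hence $|\mu-1|\le h+C\vartheta$. Therefore $\eta\le h+2C\vartheta\le C\sqrt h$. □

*Proof of Theorem 2.3.* Work on $\Omega_n$, measure distances in $\|\cdot\|$, and put $\epsilon=(\log n)/n$. We construct a tree, stopping whenever a node is closed. At a node, define
$$\phi(a)=\max\Big\{\operatorname{dist}(a,B),\ \max_{i\in\mathcal E}\operatorname{dist}(a,A_i)\Big\}.$$
This function is convex, 1-Lipschitz, and zero on $K$.

To *probe* a point $a$, branch repeatedly on the free half-space farthest from $a$, as long as its distance exceeds $\phi(a)$. The first enforcement ends the probe, so a probe has at most $n+1$ outcomes. Let $r=\phi(a)$ be its final *value*. Every $i$ with $\bar A_i\cap\Lambda(a,r)=\emptyset$ is now conceded, and $\phi(a)=r$ at all descendants.

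*Step 1: a criterion for closing a node.* Suppose $a$ and $a'$ have been probed, with values $r$ and $r'$. Choose $b\in B\cap\Lambda(a',r')$. We have
$$\sum_{i\in\mathcal Q}|g_i|=L(b)+\psi(b,\nu)-\sum_{i\notin\mathcal Q:\,b\notin A_i}|g_i|.\tag{A.11}$$
Every hyperplane in the last sum meets $\Lambda(a',r')$, so that sum is at most $C(nr'+\log n)$. By Lemma A.1 (ii), $\psi(b,\nu)\ge cn\Psi(\|b-a\|,r)-C\log n$. Hence there is a constant $C_1$ such that the node is closed if
$$\Psi\big(\|a'-a\|-r',\,r\big)\ge C_1\max\{r',\epsilon\}.\tag{A.12}$$

*Step 2: rounds of probes.* Begin by probing some $a_0\in B$. Suppose $a_j$ has been probed, with value $r_j>\epsilon$. Let $\mathcal D_j$ be a set that attains $\phi(a_j)$, either $B$ or the closure of an enforced half-space. Let $p_j$ be its nearest point to $a_j$.

In round $j$, probe $p_j$ and all points of an $(r_j/4)$-net of $\Lambda(a_j,C_2r_j)$. Here $C_2$ is a large constant, and the net has bounded size. Let $a_{j+1}$ be the point with the smallest value in the round, and call that value $r_{j+1}$.

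If the node is still not closed, then
$$r_{j+1}\le r_j/4.\tag{A.13}$$
Indeed, take $b\in K$. If $b\in\Lambda(a_j,C_2r_j)$, a net point near $b$ has value at most $r_j/4$. Otherwise, by convexity, the segment from $a_j$ to $b$ leaves this ball at a point where $\phi\le r_j$. A nearby net point has value at most $5r_j/4$ and distance at least $(C_2-1/4)r_j$ from $a_j$. For large $C_2$, (A.12) would then close the node.

*Step 3: the number of rounds.* Suppose the node at the end of round $l-1$ is not closed and $r_l>\epsilon$. For $j<l$, put $\eta_j=r_{j+1}/r_j\le1/4$. We claim that, for a small constant $c_1$,
$$r_l\ge c_1r_j\eta_j^{2d}.\tag{A.14}$$
Suppose not, and choose $y\in\mathcal D_j$ with $\|y-a_l\|\le r_l$. Then
$$\|y-p_j\|\ge\phi(p_j)-\phi(y)\ge r_{j+1}-2r_l\ge\eta_jr_j/2.$$
Lemma A.4 gives $\|y-a_j\|\ge r_j(1+c\eta_j^2)$, so $\|a_l-a_j\|-r_l\ge r_j(1+c\eta_j^2/2)$. For the pair $a_j,a_l$, the left side of (A.12) is thus at least $c'r_j\eta_j^{2d}$. This exceeds $C_1r_l$ when $c_1$ is small, which closes the node. The contradiction proves (A.14).

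Let $h_j=\log(r_j/r_l)$. By (A.13) and (A.14),
$$h_j\le C\log(1/\eta_j)=C(h_j-h_{j+1}),$$
so $h_j$ decays geometrically. Since $r_0\le\operatorname{diam}B$, we have $h_0\le\log n$. Also $h_{l-1}\ge\log4$. Hence $l\le C\log\log n$.

*Step 4: finishing.* Suppose a round ends with a probed point $a$ of value at most $\epsilon$, or that $a=a_0$ already has such a value. Branch on every free observation whose hyperplane meets $\Lambda(a,C_3\epsilon)$, where $C_3$ is a large constant. There are $O(\log n)$ such observations, so this gives polynomially many leaves. We show that they are closed.

At a feasible leaf, take $b_0\in B\cap\Lambda(a,\epsilon)$ and $b_1\in K$. Set $b=b_1$ if $b_1\in\Lambda(a,C_3\epsilon)$. Otherwise let $b$ be the point where the segment from $b_0$ to $b_1$ leaves this ball.

If $b\notin A_i$ and $H_i$ misses the ball, the probe has already conceded $i$. So every observation in the last sum of (A.11) is enforced. If $b=b_1$, this sum is empty and the leaf is closed.

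Otherwise each such $A_i$ contains $b_1$ but not $b$, and hence not $b_0$. Its closure meets $\Lambda(a,\epsilon)$, so $H_i$ meets $\Lambda(a,\epsilon)$. The last sum in (A.11) is thus at most $C\log n$, with $C$ independent of $C_3$. Meanwhile
$$\psi(b,\nu)\ge cn\Psi(C_3\epsilon,\epsilon)-C\log n,$$
which is larger when $C_3$ is large. So this leaf is closed as well.

Each path contains $O(\log\log n)$ probes, each with at most $n+1$ outcomes, followed by at most one finishing step. The tree has at most $n^{C\log\log n}$ nodes. □

*Proof of Theorem 2.4.* Distances are now Euclidean. By (FL), $R(b)\le C|b-b^*|^{1+\gamma}$ near $b^*$ for some $\gamma>0$. Put
$$\theta=\frac{d-1}{d+1},\qquad r_0=n^{-1/\log\log n},\qquad\epsilon=r_0^{1+\gamma},\qquad r_j=\epsilon(r_0/\epsilon)^{\theta^j}.$$
Let $J$ be the largest integer with $r_J\ge\epsilon\log n$, and let $q=\lfloor n\epsilon\rfloor=n^{1-o(1)}$. Then, for $j<J$,
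$$J=(1+o(1))\frac{\log\log n}{\log(1/\theta)},\qquad r_{j+1}\le\frac{r_j}5,\qquad r_{j+1}\left(\frac{r_{j+1}}{r_j}\right)^{(d-1)/2}=\epsilon.\tag{A.15}$$
Inequality (A.3) with $\alpha=0$ gives $\sup_B|Z_n+nR|=O_P(\sqrt n)$. Also $\Delta(b)\le nR(b)+2\sup_B|Z_n+nR|$. With probability approaching one, therefore, $\Omega_n$ holds and
$$\Delta(b)\le Cn\epsilon\quad\text{on }\mathbb B(b^*,2r_0).\tag{A.16}$$

Fix such a sample and any one-sided tree whose leaves are closed. We describe a family of walks from the root. A walk is in *stage* $j$ when it has enforced $j$ observations. In that stage it maintains a center $a_j$ with $\mathbb B(a_j,2r_j)\subset K$, starting from $a_0=b^*$.

Suppose the tree branches on $i$ in stage $j$. If $\bar A_i$ misses $\mathbb B(a_j,r_j)$, the walk makes a *forced* concession. Otherwise it has a *choice*: it may concede $i$ or, if $j<J$, enforce it. On enforcing, it sets
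$$a_{j+1}=a_j+(r_j+3r_{j+1})u,$$
where $u$ is the unit normal pointing into $A_i$. Since $\bar A_i$ meets $\mathbb B(a_j,r_j)$,
$$\mathbb B(a_{j+1},2r_{j+1})\subset A_i\cap\mathbb B(a_j,r_j+5r_{j+1})\subset A_i\cap\mathbb B(a_j,2r_j).$$
So the ball remains inside $K$.

We show that a walk in stage $l\le J$ that has chosen to concede at most $q$ times cannot be at a closed node. Fix $y\in\mathbb B(a_l,r_l)$, and count the conceded half-spaces that contain $y$. None was forced in stage $l$.

Consider one that was forced in stage $j<l$. Its closure is $\{x:u'(x-a_j)\ge h\}$ for a unit vector $u$ and some $h>r_j$. Write $y-a_j=t\bar u$ with $|\bar u|=1$. Then
$$r_j<h\le t\,u'\bar u\le t\le r_j+5r_{j+1}.$$
So $H_i$ passes within $5r_{j+1}$ of $y$, and $|u-\bar u|^2\le10r_{j+1}/r_j$. By Lemma A.1 (i) and (A.15), there are at most $Cn\epsilon$ such observations for each $j$. Adding the chosen concessions gives
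$$\#\{i\in\mathcal Q:y\in A_i\}\le C(J+1)n\epsilon\quad\text{for all }y\in\mathbb B(a_l,r_l).\tag{A.17}$$

Taking $y=a_l$ and using (A.16), we obtain
$$\Delta(a_l)+\psi(a_l,\nu)\le C(J+1)n\epsilon.$$
Now take $y$ at distance $r_l$ from $a_l$. By Lemma A.1 (ii), at least $cn\epsilon\log n-C\log n$ heavy observations have $y\in A_i$ and $a_l\notin A_i$. Their hyperplanes pass within $r_l\le\rho$ of $a_l$. None is enforced, because $a_l\in K$, and (A.17) bounds the number conceded. Thus
$$m(a_l,\nu)\ge cn\epsilon\log n-C(J+1)n\epsilon.$$
Since $J=O(\log\log n)$, Lemma A.2 shows that the node is not closed.

The tree is finite, so such a walk always reaches its next choice. Every sequence of $J$ enforcements and $q$ chosen concessions can therefore be followed, and different sequences end at different nodes. The size of the tree is at least
$$\binom{q+J}{J}\ge\left(\frac qJ\right)^J=n^{(1-o(1))J}.$$
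As $1/\theta=v/(v-2)$, the theorem follows from (A.15). □
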